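# Square-Root Error Amplification for Small Models of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Under misspecification, efficient proper learning of binary autoregressive linear models multiplies the best-in-class squared Hellinger error by $\Theta(\sqrt H)$, where $H$ is the sequence length. The known hard instances are fitted exactly by a tiny program outside the class, so a change of architecture might seem to avoid this loss. We show that it cannot, unless the model also grows. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every polynomial-time learner whose output has $O(d)$ bits incurs a factor $\Omega(\sqrt H)$, where $d$ is the dimension of the class, however those bits are used for generation. Under quasi-polynomial hardness of NP, the exponent $1/2$ remains optimal for outputs of $\mathrm{poly}(H)\,d\,2^{(\log d)^{1-\eta}}$ bits. The proof turns a linear model into a decryption key and uses an entropic invariance inequality to extract a Label Cover solution from any short predictor. It also shows that weak agnostic learning of halfspaces is NP-hard for arbitrary hypotheses of $d\,\mathrm{polylog}\,d$ bits.

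## 1 Introduction

A sequence model is rarely trained on data from its own class. Following Rohatgi et al. (2025), one therefore asks for a learned law $\widehat P$ with
$$
\mathsf h^2(P,\widehat P)\le\varepsilon+\alpha\cdot\mathrm{OPT},\tag{1}
$$
where $P$ is the target and $\mathrm{OPT}$ is the least squared Hellinger error in the class. For binary autoregressive linear models, Jiang et al. (2026) showed that the best factor $\alpha$ of an efficient *proper* learner, uniformly in the dimension, is of order $\sqrt H$.

Properness imposes two restrictions at once. It fixes the form of the model, and it limits the model to $d$ numbers. A practitioner can usually change the form, whereas size costs memory at deployment. The existing lower bound rests entirely on form. As its authors observe, each of their hard contexts displays a sign that determines the target, so a program of constant size fits their instances exactly.

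At the other extreme, large models do help. At any fixed horizon, the kernel relaxation of Rohatgi et al. attains a constant factor in polynomial time, with an output of polynomial size. Neither result says whether the extra size is needed.

> *Can an efficient learner beat the square root with a model of any architecture that is not much larger than the models it competes with?*

### 1.1 Our contributions

**Linear size.** No efficient learner with $O(d)$ output bits achieves the factor $c\sqrt H$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1). The constant $c$ does not depend on the constant in the size bound. Unless the polynomial hierarchy collapses, this remains true when generation may take unlimited time.

**Almost-linear size.** Under quasi-polynomial hardness of NP, enlarging the model by a factor $\mathrm{poly}(H)\,2^{(\log d)^{1-\eta}}$ does not lower the exponent $1/2$ (Theorem 2). The proper learner of Jiang et al. thus has the optimal exponent among all learners of this size.

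**Quadratic size.** Under a hypothesis on planted constraint satisfaction, the bound $c\sqrt H$ extends to $d^{2-\eta}$ bits for efficient generators. For generators with unlimited time, a constant factor is attainable with about $d^2$ bits (Theorem 3).

**Halfspaces.** The same reduction gives NP-hardness of weak agnostic learning of halfspaces by arbitrary hypotheses of near-linear size (Corollary 4).

### 1.2 Technical overview

We encrypt the bit that determines the target. Every label of every vertex of a Label Cover instance receives a long table of random pads. A context encodes the bit so that it can be recovered from one pad at each endpoint of an edge, provided that the two labels are consistent. Decryption is subtraction over the integers. A linear model can therefore perform it while storing only the tables of the labels it has chosen, and the dimension counts one table per vertex. With pads of range $m$, decryption fails with probability $O(1/m)$, and $H\asymp m^2$ tokens reveal its result.

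An arbitrary output need not store whole tables. It may store sums, parities or any other function of all the pads. We show that a bit can be predicted only if the information kept about the two endpoints has an influential label in common. Influence is measured by entropy, so the bound is polynomial in the number of bits stored per table position. This polynomial dependence is what permits superlinear sizes.

### 1.3 Related work

The noisy-parity bound of Rohatgi et al. (2025) allows outputs of any polynomial size but excludes only subpolynomial factors. From Jiang et al. (2026) we take the idea of a logit of order $1/m$ that is wrong with probability $1/m$, and its detection by counting ones.

Hirahara (2022) introduced the combination of random tables and secret sharing to prove NP-hardness of learning by short programs, and our reduction follows this plan. A direct linearization of his construction spends a coordinate on every entry of every table, so it excludes only sizes below the dimension. Our encoding and its soundness analysis are designed to exceed the dimension. The analysis borrows noise from Håstad (2001), coordinatewise replacement from Mossel (2010), and conditioning on random coordinates from Raghavendra and Tan (2012). Applebaum et al. (2008) identify obstacles to NP-hardness when size is unrestricted.

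Weak agnostic learning of halfspaces is NP-hard for halfspace outputs (Feldman et al., 2012) and for polynomial thresholds of constant degree (Bhattacharyya et al., 2018). Bounds for unrestricted outputs rely on average-case or lattice assumptions (Daniely, 2016; Tiegel, 2023).

## 2 Problem formulation and main results

### 2.1 Model, data and size

We use the model of Jiang et al. (2026). A trajectory is a context $x$ followed by $y_{1:H}\in\{0,1\}^H$. Under the law $Q_\theta$, token $h$ equals one with probability $\sigma(\langle\theta,z_h\rangle)$, where
$$
\sigma(t)=(1+e^{-t})^{-1},\qquad z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0).
$$
The parameter lies in a closed convex set $\Theta\subseteq\mathbb R^d$. We assume $\|\theta\|_2,\|\phi\|_2\le\sqrt d$ and $|\langle\theta,\phi\rangle|\le1$. Features and projections onto $\Theta$ are available through oracles.

All laws share the context marginal of the target $P$. We write $\mathsf h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{OPT}=\inf_{\theta\in\Theta}\mathsf h^2(P,Q_\theta)$. Recall that $\mathrm{TV}^2\le\mathsf h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. Logarithms are natural.

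**Definition 1 (Learners of bounded size).** An *$s$-bit learner* consists of two randomized algorithms with access to both oracles. The *trainer* receives independent trajectories from $P$ and outputs $S\in\{0,1\}^s$. The *generator* receives $S$ and a new context and outputs $y_{1:H}$, which defines $\widehat P$. The learner is *efficient* if both run in time polynomial in $d$ and $H$. It has *factor* $\alpha$ if, on every instance, (1) holds with $\varepsilon=1/200$ and probability at least $9/10$.

A logit error $\delta$ contributes at most $\delta^2/8$ to the KL divergence per token. Rounding therefore turns the proper learner of Jiang et al. into an efficient $O(d\log(2dH))$-bit learner with factor $O(\sqrt H)$.

### 2.2 Main results

**Theorem 1 (Linear size).** There are universal constants $c,H_0>0$ with the following property. Fix $H\ge H_0$ and $A\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $Ad$-bit learner has factor $c\sqrt H$ at horizon $H$. Unless the polynomial hierarchy collapses, the same holds when only the trainer is required to be efficient.

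The constant $A$ may depend arbitrarily on $H$. On our hard instances a proper model needs only $O(d\log H)$ bits, so the bound is tight on them. The proof also covers ensembles that draw $S$ independently of the context.

**Theorem 2 (Almost-linear size).** Fix $\eta\in(0,1/2)$ and $A\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no efficient learner with
$$
s\le H^A\,d\,2^{(\log d)^{1-\eta}}
$$
has factor $AH^{1/2-\eta}$ for all $d$ and $H$.

**Theorem 3 (Quadratic size).**

(a) Under Hypothesis A.1 on planted constraints, for all fixed $H\ge H_0$ and $\eta\in(0,1)$, no efficient $d^{2-\eta}$-bit learner has factor $c\sqrt H$.

(b) There is an $O(d^2H\log^2(2dH))$-bit learner with factor $O(1)$, a polynomial-time trainer and an exponential-time generator.

The two parts concern different kinds of generators, so they do not establish a threshold at $d^2$.

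**Corollary 4 (Halfspaces).** Fix $\gamma\in(0,1/2)$ and $A\ge1$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider labeled distributions on $\mathbb R^d$ on which some halfspace has accuracy at least $1-\gamma$. No polynomial-time algorithm, given samples from any such distribution, outputs with probability $9/10$ an efficiently evaluable hypothesis of $d\log^Ad$ bits with accuracy at least $1/2+\gamma$.

## 3 A linear model as a decryption key

A projection game has a bipartite multigraph with edge set $E$ and no isolated vertices, and label sets of size at most $L$. Each edge $e=(u,v)$ has a map $\pi_e$ from labels of $u$ to labels of $v$. The value $\mathrm{val}$ is the largest fraction of these maps that one labeling respects. The game is *$D$-to-1* if every fiber $\pi_e^{-1}(i)$ has size at most $D$. We use the following results.

- **(G1)** For every $\delta>0$, it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$, with constant alphabets (Khot et al., 2023).
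- **(G2)** For every $\delta>0$, it is NP-hard to distinguish 4-to-1 games of value $1$ from those of value at most $\delta$, with constant alphabets (Fei et al., 2026).
- **(G3)** If a projection game has value at most $\delta$, its $r$-fold parallel repetition has value at most $(4\delta)^{r/4}$ (Dinur and Steurer, 2014).
- **(G4)** For every $a>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-a}$ for projection games of size $n$ with alphabets of size at most $n$ (Dinur and Steurer, 2014).

Edge weights can be replaced by multiplicities with an arbitrarily small constant change in value, preserving value $1$.

### 3.1 An additive encoding hidden from either side

Let $m\ge2$ and $I=\{0,\dots,m-1\}$. For a fiber of size $a\ge1$, we encode a bit $b$ using left pads $f\in I^a$ and a right pad $f'\in I$. The vector $f+(f'+b)\mathbf 1$ decrypts by subtraction, but it leaks $b$ at the ends of the range. Three rare alternatives cancel the leak exactly.

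Put $e_0=m$, $e_1=0$ and $\mathcal B_b=(I+b)^a$. The channel $K(\cdot\mid f,f',b)$ chooses one of the following rules with probability proportional to its weight.

| Rule | Weight | Output |
|---|---|---|
| 1 | $1$ | $f+(f'+b)\mathbf 1$ |
| 2 | $1/m$ | $f+e_b\mathbf 1$ |
| 3 | $1-(1-1/m)^a$ | $X+f'\mathbf 1$, with $X$ uniform on $\mathcal B_{1-b}\setminus\mathcal B_b$ |
| 4 | $1/m$ | $X+e_{1-b}\mathbf 1$, with $X$ uniform on $I^a$ |

All outputs lie in $\{0,\dots,2m-1\}^a$. Rule 1 is used except with probability at most $(a+2)/m$.

**Lemma 3.1 (Two-sided hiding).** The output law does not depend on $b$ when $f$ is fixed and $f'$ is uniform, nor when $f'$ is fixed and $f$ is uniform.

*Proof.* Regard each rule as a measure whose mass is its weight. The total mass does not depend on the inputs. Let $\bar K^r_b$ be rule $r$ averaged over both $f$ and $f'$. Rule 4 equals $\bar K^2_{1-b}$.

When only $f'$ is averaged, rules 1 and 2 together put mass $1/m$ on $f+t\mathbf 1$ for each $t\in\{0,\dots,m\}$. When only $f$ is averaged, rules 1 and 3 together put mass $m^{-a}$ on each point of $(\mathcal B_0\cup\mathcal B_1)+f'\mathbf 1$. Neither measure depends on $b$. Averaging both completely and subtracting shows that $\bar K^3_b-\bar K^2_b$ does not depend on $b$.

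The remaining rules contribute $\bar K^3_b+\bar K^2_{1-b}$ in the first case and $\bar K^2_b+\bar K^2_{1-b}$ in the second. The latter is symmetric in $b$, and the former differs from it by $\bar K^3_b-\bar K^2_b$. ∎

### 3.2 The instance

Fix a $D$-to-1 game, an integer $m>D$ and a tolerance $\beta\in(0,1)$. Set
$$
\rho=D/m,\qquad M=\lceil32L\log m/\beta^2\rceil,\qquad\lambda=\lceil ML\log m\rceil,\qquad N=\lambda|E|.
$$
A vertex $v$ owns $\lambda\deg(v)$ *slots*, so each side has $N$ slots. Each slot $j$ holds a vector $R_j$ with one pad for each label of its owner. All pads are independent and uniform on $I$. Their collection $R$ is drawn once and determines the target.

**Contexts.** A context is sampled as follows.

1. Draw a uniform edge $e=(u,v)$, uniform slots $j$ of $u$ and $k$ of $v$, and a uniform bit $b$.
2. Form $F$ from $R_j$ and $F'$ from $R_k$ by resampling each entry uniformly with probability $\rho$, independently.
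3. For each nonempty fiber $B_i=\pi_e^{-1}(i)$, independently draw $C_{B_i}\sim K(\cdot\mid F_{B_i},F'_i,b)$.

The context is $x=(e,j,k,C)$, which omits $b$. The target then draws $H$ independent tokens with logit $b/(2m)$. Note that $j$ and $k$ are each uniform over the slots of their side.

**The class.** A parameter consists of a probability vector $w_u$ over the labels of each left vertex $u$, and a number $\xi_j\in[0,1]$ for each slot. Since $\lambda\ge L$, we have $2N\le d\le3N$. At every token the logit is
$$
\langle\theta,z\rangle=\frac1{2m}\sum_\ell w_{u,\ell}C_\ell-\frac{\xi_j+\xi_k}2,
$$
and the two features are $\pm z/2$. The logit and all entries of $\theta$ and $z$ lie in $[-1,1]$, so the norm bounds hold. This is true for every $C$ with entries in $\{0,\dots,2m-1\}$. Hence the class and its oracles do not depend on $R$, and both oracles are efficiently computable.

To store a parameter at constant accuracy, it suffices to use $O(\log H)$ bits for each $\xi_j$ and $O(\log(LH))$ bits for each $w_{u,\ell}$. Since $\lambda\ge L^2$, the total is $O(d\log H)$.

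**Completeness.** Suppose a labeling $\ell(\cdot)$ satisfies a $1-\rho$ fraction of the edges. Define $\theta^*$ by concentrating $w_u$ on $\ell(u)$ and setting $\xi_j=R_{j,\ell(v)}/m$, where $v$ owns $j$. Its logit equals $b/(2m)$ whenever the edge is satisfied, neither relevant pad is resampled, and the relevant fiber uses rule 1. For every $R$, therefore,
$$
\Pr\big[\langle\theta^*,z\rangle\ne b/(2m)\big]\le3\rho+(D+2)/m\le6\rho.\tag{2}
$$
Coupling the tokens gives $\mathrm{TV}(P,Q_{\theta^*})\le6\rho$ and $\mathrm{OPT}\le12\rho$.

## 4 Computational lower bound for short outputs

### 4.1 Entropic influences

Let $F$ have law $\mu$ on $I^a$. Write $\mu^B$ for the law obtained by resampling the coordinates in $B$ uniformly. With $\mathrm{Ent}$ denoting Shannon entropy, define
$$
\mathrm{Inf}_\ell(\mu)=\mathrm{KL}(\mu\,\|\,\mu^{\{\ell\}})=\log m-\mathrm{Ent}(F_\ell\mid F_{-\ell}).
$$
The chain rule, and the fact that conditioning reduces entropy, give
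$$
\mathsf h^2(\mu,\mu^B)\le\mathrm{KL}(\mu\,\|\,\mu^B)=|B|\log m-\mathrm{Ent}(F_B\mid F_{-B})\le\sum_{\ell\in B}\mathrm{Inf}_\ell(\mu).\tag{3}
$$

**Lemma 4.1 (Noise bounds total influence).** If $\mu$ arises from $\mu_0$ by resampling each coordinate independently with probability $\rho\in(0,1)$, then $\sum_\ell\mathrm{Inf}_\ell(\mu)\le\mathrm{KL}(\mu_0\,\|\,\mathrm{Unif})/\rho$.

*Proof.* Let $\mu_t$ be the law at time $t$ when each coordinate is resampled at rate one. Then $\mu=\mu_{t_0}$ for $t_0=-\log(1-\rho)\ge\rho$. The function $\log\mu_t^{\{\ell\}}$ does not depend on coordinate $\ell$, so it has the same mean under $\mu_t$ and $\mu_t^{\{\ell\}}$. For $t>0$ it follows that
$$
-\frac{d}{dt}\mathrm{KL}(\mu_t\,\|\,\mathrm{Unif})=\sum_\ell\sum_f\big(\mu_t(f)-\mu_t^{\{\ell\}}(f)\big)\log\frac{\mu_t(f)}{\mu_t^{\{\ell\}}(f)}\ge\sum_\ell\mathrm{Inf}_\ell(\mu_t).
$$
Resampling operations commute, so each influence is nonincreasing in $t$ by data processing. Integrating over $(0,t_0)$ proves the claim. ∎

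### 4.2 Prediction requires a shared influential label

Fix an edge with nonempty fibers $B_i$. Let $F\sim\mu$ and $F'\sim\nu$ be independent, with arbitrary laws. Let $\Gamma_b$ be the law of $C$ in step 3 when the bit is $b$. Put $h_i=\mathsf h(\mu,\mu^{B_i})$ and $h'_i=\mathsf h(\nu,\nu^{\{i\}})$.

**Lemma 4.2 (An invariance inequality).**
$$
\mathrm{TV}(\Gamma_0,\Gamma_1)\le\big(2\pi+2\|h\|_2+2\|h'\|_2\big)\Big(\sum_ih_i^2h_i'^2\Big)^{1/2}.
$$

*Proof.* Fix a test $T(C)\in[0,1]$. Give each fiber its own bit $b_i$, drawn independently from $\mathrm{Bernoulli}(t)$, and let $\Psi(t)=\mathbb E\,T(C)$. We must bound $|\Psi(1)-\Psi(0)|$. For $0<t<1$ define
$$
\Delta_i(f,f')=\mathbb E[T\mid f,f',b_i=1]-\mathbb E[T\mid f,f',b_i=0],
$$
so that $\Psi'(t)=\sum_i\mathbb E_{\mu\otimes\nu}\Delta_i$. Given the pads, $T$ has covariance $t(1-t)\Delta_i$ with $b_i$. Bessel's inequality therefore gives, pointwise,
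$$
t(1-t)\sum_i\Delta_i^2\le\tfrac14.\tag{4}
$$

The pads $f_{B_i}$ and $f'_i$ affect only the block $C_{B_i}$. By Lemma 3.1, averaging either of them uniformly makes $\Delta_i$ vanish. Hence
$$
\mathbb E_{\mu\otimes\nu}\Delta_i=\sum_{f,f'}\Delta_i(f,f')\,(\mu-\mu^{B_i})(f)\,(\nu-\nu^{\{i\}})(f').
$$
Let $p=\sqrt\mu+\sqrt{\mu^{B_i}}$ and $p'=\sqrt\nu+\sqrt{\nu^{\{i\}}}$. Factoring both differences of squares and applying Cauchy–Schwarz bounds the absolute value of this sum by $h_ih'_i\,\|\Delta_i\cdot(p\otimes p')\|_2$. Moreover,
$$
p\otimes p'=4\sqrt\mu\otimes\sqrt\nu+(p-2\sqrt\mu)\otimes p'+2\sqrt\mu\otimes(p'-2\sqrt\nu),
$$
and the last two terms have norms at most $2h_i$ and $2h'_i$. Since $|\Delta_i|\le1$,
$$
|\mathbb E_{\mu\otimes\nu}\Delta_i|\le h_ih'_i\Big(4\big(\mathbb E_{\mu\otimes\nu}\Delta_i^2\big)^{1/2}+2h_i+2h'_i\Big).
$$
Summing over $i$ with Cauchy–Schwarz and (4) yields
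$$
|\Psi'(t)|\le\Big(\frac2{\sqrt{t(1-t)}}+2\|h\|_2+2\|h'\|_2\Big)\Big(\sum_ih_i^2h_i'^2\Big)^{1/2}.
$$
The first term in the left factor integrates to $2\pi$ over $(0,1)$. ∎

### 4.3 Soundness by rounding a short string

**Lemma 4.3.** Let $S$ be a string of at most $gN$ bits that depends arbitrarily on $R$ and the game. Let $(x,b)$ be a fresh context and its bit, and put $J=4(g+1)/(\beta\rho)$. If
$$
\mathrm{val}\le\frac{\beta^2}{256J^3},\tag{5}
$$
then the laws of $(S,x)$ given $b=0$ and given $b=1$ are within total variation $\beta$.

*Proof.* Conditioning on $S$ may correlate the two slots of a context, so we first restore approximate independence. For $t=1,\dots,M$, let $Z_t$ list one independent uniform slot of every right vertex, together with its pads. For any left slot $j$, the chain rule for mutual information gives
$$
\sum_{\tau=0}^{M-1}\mathrm I(R_j;Z_{\tau+1}\mid S,Z_{\le\tau})\le L\log m.
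$$
Draw $\tau$ uniformly and set $S'=(S,\tau,Z_{\le\tau})$. The slot $k$ of a fresh context is distributed as the slot of $v$ in $Z_{\tau+1}$. Therefore
$$
\mathbb E_{e,j,k}\,\mathrm I(R_j;R_k\mid S')\le L\log m/M\le\beta^2/32.
$$

It suffices to bound the average, over $(S',e,j,k)$, of the distance between the two conditional laws of $C$. Replace the conditional law of $(R_j,R_k)$ by the product of its marginals. By Pinsker's and Jensen's inequalities, this changes the average by at most $2\sqrt{\beta^2/64}=\beta/4$.

Next we discard slots about which too much is known. The revealed positions are independent of $(R,S)$, and the revealed pads have entropy at most $M|E|L\log m\le N$. Thus $\mathrm I(R;S')\le(g+1)N$. Let $\kappa_j$ be the KL divergence of the conditional law of $R_j$ given $S'$ from the uniform law. Since the vectors $R_j$ are independent,
$$
\sum_j\mathbb E\kappa_j=\sum_j\mathrm I(R_j;S')\le\mathrm I(R;S')\le(g+1)N.
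$$
Call a slot *light* if $\kappa_j\le4(g+1)/\beta$. By Markov's inequality, both slots of the context are light except with probability $\beta/4$.

Let $\mu_j$ be the conditional law of $R_j$ after the noise of step 2. By Lemma 4.1, its total influence is at most $J$ when $j$ is light. For each fixed $S'$, label the game as follows. Every vertex independently picks one of its slots $j$ uniformly. If $j$ is light, the vertex takes each label $\ell$ with probability at least $\mathrm{Inf}_\ell(\mu_j)/J$. Otherwise it takes any label. This labeling satisfies at most a $\mathrm{val}$ fraction of the edges. Applying (3) with $\mu=\mu_j$ and $\nu=\mu_k$ gives
$$
\mathbb E\Big[\mathbf 1_{\{j,k\text{ light}\}}\sum_ih_i^2h_i'^2\Big]\le J^2\,\mathrm{val}.
$$

For light slots, (3) also gives $\|h\|_2,\|h'\|_2\le\sqrt J$. Since $J\ge4$, the prefactor in Lemma 4.2 is at most $8\sqrt J$. By Jensen's inequality and (5), the total distance is at most
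$$
\beta/4+\beta/4+8J^{3/2}\sqrt{\mathrm{val}}\le\beta.\qquad∎
$$

### 4.4 Detecting the bit and the proofs of Theorems 1 and 2

Take $\beta=1/10$. Consider a learner with factor $\alpha\ge1$ and at most $gN$ output bits, where
$$
H\ge1000m^2,\qquad\alpha\rho\le1/2400.\tag{6}
$$
One *trial* draws $R$, runs the trainer on simulated data, and runs the generator on a fresh context. It guesses $b=1$ if the fraction of ones exceeds the midpoint of $1/2$ and $\sigma(1/(2m))$, and $b=0$ otherwise. No labeling is needed for this simulation, and all its coins can be sampled with negligible error.

Suppose that $\mathrm{val}\ge1-\rho$. The two token means differ by at least $1/(10m)$. By Hoeffding's inequality, tokens with the correct logit give a wrong guess with probability at most $e^{-H/(200m^2)}<0.01$. By (2), a rollout of $Q_{\theta^*}$ therefore guesses correctly with probability at least $0.99-6\rho$.

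With probability $9/10$, the trainer achieves $\mathsf h^2(P,\widehat P)\le1/200+12\alpha\rho\le1/100$. In that case $\mathrm{TV}(\widehat P,Q_{\theta^*})\le0.1+6\rho$. Both laws have the same context marginal and generate independently of $b$ given $x$, so this distance bounds the change in guessing probability. A trial thus succeeds with probability at least $0.9\,(0.89-12\rho)>0.79$.

If instead (5) holds, Lemma 4.3 bounds the success probability by $0.55$. Here we use that the generator's oracles are independent of $R$. A constant number of independent trials distinguishes the two cases.

*Proof of Theorem 1.* Take $D=2$, $m=\lfloor\sqrt{H/1000}\rfloor$ and $\alpha=m/4800$. For universal $c$ and $H_0$ we have $\alpha\ge\max\{1,c\sqrt H\}$, and (6) holds. Since $d\le3N$, we may take $g=3A$. Then $J$ is a constant, so we can choose $\delta\le\rho$ in (G1) small enough for (5). The trials decide this NP-hard problem in randomized polynomial time.

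If only the trainer is efficient, the laws of $(S,x)$ given $b=0$ and given $b=1$ are still efficiently samplable. Their distance is at least $0.58$ in the first case and at most $0.1$ in the second. Since $0.58^2>0.1$, this is an instance of Statistical Difference, which lies in $\mathrm{SZK}\subseteq\mathrm{coAM}$ (Sahai and Vadhan, 2003). Hence $\mathrm{NP}\subseteq\mathrm{coAM}$, and the polynomial hierarchy collapses. For an ensemble, apply either argument to a single draw of $S$. ∎

*Proof of Theorem 2.* Start from a game of size $n$ given by (G2), with $\delta$ to be chosen, and repeat it $r=\lceil(\log n)^{2/\eta}\rceil$ times. The result is $D$-to-1 with $D=4^r$. By (G3), its value is either $1$ or at most $(4\delta)^{r/4}$.

Set $m=D^{\lceil1/\eta\rceil}$ and $H=1000m^2$. For $\alpha=AH^{1/2-\eta}$ we have $\alpha\rho=O(Dm^{-2\eta})=O(1/D)$, so (6) holds for large $n$.

The dimension satisfies $\log d=O(r\log n)=O(r^{1+\eta/2})$, whence $(\log d)^{1-\eta}=o(r)$. With $g=3H^A2^{(\log d)^{1-\eta}}$, this gives $J\le2^{C_1r}$ for large $n$, where $C_1$ depends only on $A$ and $\eta$. A small enough constant $\delta$ now ensures (5) in the unsatisfiable case. The trials take time $\mathrm{poly}(d,H)=2^{\mathrm{polylog}\,n}$. ∎

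## 5 Discussion and open problems

*Polynomial overparameterization.* Can the bound for $d^{1+c}$ bits be derived from $\mathrm{NP}\not\subseteq\mathrm{BPP}$? Lemma 4.3 already has polynomial dependence on the size. What is missing is a hard projection game with polynomially small soundness and small fibers.

*The size that suffices.* At a fixed horizon, linear size forces the factor $\sqrt H$, and a large enough polynomial size permits a constant. For generators with unlimited time, near-quadratic size suffices. The least exponent of $d$ that suffices is open for both kinds of generators.

## Appendix A Proof of Theorem 3

**Planted constraints.** Let $\mu$ be a law on $\{\pm1\}^q$ and let $\theta^*\in\{\pm1\}^d$ be uniform. A planted constraint consists of uniform distinct indices $i_1,\dots,i_q$ and signs $\epsilon_a=\theta^*_{i_a}Y_a$, where $Y\sim\mu$. A null constraint has uniform signs.

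**Hypothesis A.1.** Fix $\eta>0$ and a law $\mu$ of full support under which any three coordinates are uniform. No polynomial-time algorithm distinguishes $d^{2-\eta}$ independent planted constraints from null constraints with constant advantage.

This hypothesis is supported by lower bounds for statistical algorithms (Feldman et al., 2015) and for sum-of-squares refutation (Kothari et al., 2017). Our argument follows the method of Daniely et al. (2014), who also use a distribution supported near the majority threshold. Allen et al. (2015) show the limits of that method at higher densities.

**Part (a).** Let $q$ be the largest integer with $q\equiv1\pmod4$ and $1000q^2\le H$. Take the exchangeable law on $\{\pm1\}^q$ whose coordinate sum equals $1$, $q$ and $-(q+1)/2$ with respective probabilities
$$
\frac q{q+3},\qquad\frac1{3q+1},\qquad\frac{8q}{(q+3)(3q+1)}.
$$
The first three moments of the sum are $0$, $q$ and $0$, so by exchangeability any three coordinates are uniform. Let $\mu$ mix this law with a $1/q$ fraction of the uniform law. Under $\mu$, the sum equals $1$ except with probability at most $4/q$.

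Given $n=\lceil d^{2-\eta/2}\rceil$ constraints, attach an independent uniform sign $b$ to each and form the context
$$
z=\frac bq\sum_a\epsilon_a\mathbf e_{i_a},
$$
where $\mathbf e_i$ is a coordinate vector. The target picks one of these constraints uniformly and draws tokens with logit $b/q$. The class is $\Theta=[-1,1]^d$ with features $\pm z/2$. We guess $b$ from the majority of the generated tokens.

In the planted case, with probability $1-o(1)$, the parameter $\theta^*$ has the correct logit on all but a $6/q$ fraction of the constraints. The calculation of Section 4.4 with $\rho=1/q$ shows that a learner with factor $q/2400$ guesses correctly with probability at least $0.79-o(1)$.

In the null case, the $n$ signs $b$ are independent of all the contexts. For a fixed string $S$, the guessing probability is an average of $n$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality and a union bound over the $2^{o(n)}$ strings show that it is $1/2+o(1)$ for all of them, with probability $1-o(1)$. The learner thus contradicts Hypothesis A.1, and $q/2400\ge c\sqrt H$ after adjusting $c$ and $H_0$.

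**Part (b).** Round all features to multiples of $\zeta=c'/(d\sqrt H)$. Consider the models with these features and with parameters in $\zeta\mathbb Z^d$ of norm at most $2\sqrt d$. Their number $G$ satisfies $\log G=O(d\log(2dH))$. Every $Q_\theta$ with $\theta\in\Theta$ is within logit error $O(d\zeta)$ of one of them, hence within squared Hellinger distance $O(c'^2)$.

For a finite class, the $\rho$-estimator uses only the likelihoods of $n$ samples. With probability $9/10$, its error is at most a constant times the best error in the class, plus $O(\log G/n)$ (Baraud and Birgé, 2018; Rohatgi et al., 2025, Theorem 3.1).

The trainer stores the tokens and rounded features of $n=O(\log G)$ trajectories, using $O(nHd\log(2dH))$ bits. The generator computes the estimator from them and samples from the selected model. A small $c'$ and a large constant in $n$ give additive error $1/200$. ∎

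## Appendix B Proof of Corollary 4

Take a game from (G4) with $a=3A+1$. Apply Section 3.2 with $D=L$, $m=\lceil6L/\gamma\rceil$ and $\beta=\gamma/10$, and use the labeled examples $(z,b)$. The dimension is polynomial in the game size $n$, and $\rho=\Theta(\gamma)$. If the value is $1$, then by (2) the halfspace $\langle\theta^*,z\rangle>1/(4m)$ has accuracy at least $1-\gamma$.

Suppose instead that the value is at most $(\log n)^{-a}$. Let $S$ be the learned hypothesis together with one bit recording whether its accuracy is at least $1/2$. Then $J=O(\log^An)$, so (5) holds for large $n$. Apply Lemma 4.3 to the predictor that negates the hypothesis when the recorded accuracy is below $1/2$. This gives
$$
\mathbb E\,|\mathrm{accuracy}-1/2|\le\gamma/20.
$$
The accuracy therefore reaches $1/2+\gamma/2$ with probability at most $1/10$. Estimating it on fresh examples decides the gap problem in randomized polynomial time. ∎
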